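\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\Lre}{L_{\mathrm{reality}}}
\newcommand{\Lce}{L_{\mathrm{ce}}}
\newcommand{\Lent}{L_{\mathrm{ent}}}
\newcommand{\Hb}{H_{\mathrm{bin}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\size}{\mathrm{size}}
\DeclareMathOperator{\poly}{poly}

\title{A Tight Approximation Threshold for Balancing Creativity and Reality in Softmax Regression}
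\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model should be inventive in some applications and faithful to its data in others. Sinha, Song and Zhou modeled this tension with one softmax distribution on $n$ tokens, given by $d$ parameters. Its entropy measures creativity, and its distance from a target measures reality. They asked whether the balance can be learned during training. Their algorithm needs a warm start, and a ridge term that keeps the solution close to uniform.

We drop both requirements and determine how much creativity can be learned efficiently in this model. Count only non-redundant parameters. For every feature matrix and every feasible budget on the reality loss, we find a model that exceeds the budget by at most $\epsilon$ and whose entropy is at least $\log(d+1)/\log n$ times the optimum, minus $\epsilon$. At most $\log(n/(d+1))+\epsilon$ nats are therefore lost. For cross-entropy, the running time is polynomial in the input size and $\log(1/\epsilon)$. For the squared loss, it is polynomial for every fixed $\epsilon$.

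Both bounds are tight unless $\mathsf{P}=\mathsf{NP}$. The ratio cannot be raised by any constant when $d+1=\lceil n^\theta\rceil$ for a fixed $\theta\in(0,1)$. The additive loss cannot be lowered by any constant when $d+1=\lceil n/C\rceil$ for a fixed $C>1$.

The algorithm rests on a hidden convexity. Cap the entropy so that only $k$ tokens count. The cross-entropy problem is then equivalent to a convex program for $k\le d+1$, and is NP-hard for $k=d+2$. For $k\le d$, the weighted training loss has no spurious local minimum.
\end{abstract}

\section{Introduction}

Large language models (LLMs) built on the Transformer \cite{vsp17} generate each token by sampling from a softmax distribution. A hidden vector $x\in\R^d$ is multiplied by a matrix $A\in\R^{n\times d}$ that has one row per token. The resulting logits are exponentiated and normalized to give a distribution $f(x)$. The dimension $d$ is usually far smaller than the vocabulary size $n$, so only a thin family of distributions is available.

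Which member of this family is best depends on the application. A question-answering system should stay close to its data, while a writing assistant should spread its probability over many continuations. Deployed systems often let the user choose at prediction time. Motivated by the creative, balanced and precise modes of the Bing chatbot, Sinha, Song and Zhou \cite{ssz23} asked whether the balance can instead be learned during training. For a target $b$ and a weight $\gamma\in[0,1]$, they proposed the loss
\begin{align}\label{eq:weighted}
L_\gamma(x):=(1-\gamma)\cdot\tfrac12\|f(x)-b\|_2^2-\gamma\cdot H(f(x)),
\end{align}
where $H$ is the Shannon entropy.

This loss is not convex. The analysis in \cite{ssz23} adds a large ridge term, and shows that an approximate Newton method converges quickly from a point very near the optimum. However, the ridge term forces every token probability into $[\frac{3}{4n},\frac{4}{3n}]$, whatever $b$ and $\gamma$ are (Fact~\ref{fac:ridge}). The trade-off itself is therefore not yet addressed, and the following question remains.
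\begin{center}
{\it How much creativity can efficient training guarantee at a given level of reality?}
\end{center}
We answer it for the squared loss of \cite{ssz23}, and also for cross-entropy, which is the loss used in practice.

\begin{definition}[Informal version of Definition~\ref{def:problem}]
Let $\Lre$ be the squared loss or the cross-entropy of $f(x)$ against $b$. Given a budget $u$, the goal is to maximize $H(f(x))$ subject to $\Lre(x)\le u$. The optimal value is $\OPT(u)$.
\end{definition}

Throughout, columns of $A$ that do not enlarge the family of distributions are deleted first, so $d$ is the dimension of that family.

\subsection{Our Results}

Our first result is a global guarantee. It needs no ridge term, warm start or norm bound.

\begin{theorem}[Informal version of Theorem~\ref{thm:alg}]\label{thm:alg_informal}
For every feasible budget $u$ and every $\epsilon\in(0,1)$, a deterministic algorithm finds $x$ with $\Lre(x)\le u+\epsilon$ and
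\begin{align*}
H(f(x))\ \ge\ \frac{\log(d+1)}{\log n}\cdot\OPT(u)-\epsilon\ \ge\ \OPT(u)-\log\frac{n}{d+1}-\epsilon .
\end{align*}
For cross-entropy, it runs in time polynomial in the input size and $\log(1/\epsilon)$. For the squared loss, it runs in polynomial time for each fixed $\epsilon$.
\end{theorem}

For example, if $n=2^{17}$ and $d+1=2^{12}$, the ratio is $12/17$ for every matrix $A$. In contrast, fitting the data first and then tuning the temperature guarantees no constant ratio, even when $n=d+1$ (Fact~\ref{fac:temp}). Theorem~\ref{thm:alg_informal} also minimizes the loss \eqref{eq:weighted} up to an error of $\gamma\log\frac{n}{d+1}+\epsilon$ (Corollary~\ref{cor:weighted}).

Our second result shows that these guarantees are the best possible.

\begin{theorem}[Informal version of Theorem~\ref{thm:hard}]
Suppose that $d+1=\lceil n^\theta\rceil$ for a fixed $\theta\in(0,1)$, or that $d+1=\lceil n/C\rceil$ for a fixed $C>1$. For either loss and any fixed $\epsilon>0$, it is NP-hard to come within $(1-\epsilon)\log\frac{n}{d+1}$ of $\OPT(u)$. This holds even if the budget may be exceeded by a small amount, of order $1$ in the first case and $1/\log n$ in the second.
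\end{theorem}

The number $d+1$ comes from a structural property of softmax models. We use a \emph{capped entropy} $H_k$, which increases from $H_1=0$ to $H_n=H$. It is the entropy left after the tail of a distribution is squeezed so that only $k$ tokens remain.

\begin{theorem}[Informal version of Theorems~\ref{thm:convex} and~\ref{thm:threshold}]
Measure reality by cross-entropy and creativity by $H_k$.
\begin{itemize}
\item For $k\le d+1$, training is equivalent to a convex program, and every Pareto-optimal model minimizes the weighted loss for some $\gamma$.
\item For $k\le d$, every local minimum of the weighted loss is global.
\item For $k=d+2$, training to inverse polynomial accuracy is NP-hard.
\end{itemize}
\end{theorem}

As in \cite{ssz23}, all results concern a single softmax distribution, that is, one prompt. Our algorithms use the ellipsoid method and do not run in input sparsity time.

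\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} fixes notation. Section~\ref{sec:formulation} defines the losses and the problem. Section~\ref{sec:overview} explains the ideas behind the proofs. Section~\ref{sec:properties} states the hidden convexity, and Section~\ref{sec:results} states the algorithm and the lower bounds. Section~\ref{sec:conclusion} concludes. The appendix contains the remaining proofs.

\section{Related Work}\label{sec:related}

\paragraph{Softmax Regression}
Deng, Li and Song \cite{dls23} introduced softmax regression with the squared loss, following work on exponential regression \cite{lsz23}. The closest work to ours is \cite{ssz23}, which added the entropy term. These papers prove local convergence for a regularized loss. We know of no earlier global approximation guarantee or hardness result for the entropy trade-off on an arbitrary feature matrix.

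\paragraph{Creativity and Entropy in Language Models}
Cross-entropy minus a multiple of the entropy is the confidence penalty of Pereyra et al.\ \cite{ptc17}. Global convergence with an entropy bonus is known for tabular softmax policies \cite{mxss20}, which correspond to $n=d+1$. Classical maximum entropy estimation \cite{dps07} is convex, since it optimizes over the whole simplex and not over a prescribed softmax family. Shen \cite{s25} reports gains from a bonus computed on the renormalized top tokens. That bonus differs from $H_k$, although it has a similar motivation. The limits of temperature scaling are studied in \cite{vlz25,byt26}.

\paragraph{The Softmax Bottleneck}
A low-dimensional softmax layer cannot represent all distributions \cite{ydsc18}. Basri and Jacobs \cite{bj26} bound how many top probabilities it can specify. These results concern what the family contains. We take the family as given and ask what can be found in it efficiently.

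\paragraph{Hidden Convexity}
For an integer $k$ and a probability vector $p$, the value $H_k(p)$ is the entropy of the vector $R_k(p)$ of Cicalese, Gargano and Vaccaro \cite{cgv18}, who used it to bound the entropy of a function of a random variable. A similar threshold appears in Nikolov's relaxation for subdeterminant maximization \cite{n15}. Relaxing an equality between sums of exponentials, and then tightening it, is a known device in geometric programming \cite{bkvh07}. It requires a direction in which the objective does not get worse. Our point is that the cap always provides enough such directions. The dimension count is in the spirit of the rank bounds \cite{b95,p98} and landscape results \cite{bvb16} for semidefinite programs.

\paragraph{Hardness of Linear Systems}
Our lower bounds start from the inapproximability of linear equations \cite{gr09} and of independent set \cite{h99,z07}. The case $k=d+2$ adapts the classical fact that detecting a degenerate vertex of a polytope is NP-hard \cite{ckm82}.

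\section{Preliminary}\label{sec:preli}

\paragraph{Basic}
We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The all-ones vector is $\one$, and the first unit vector is $e_1$. Logarithms are natural, and scalar functions act on vectors entrywise. The entropy of a probability vector is $H(p)=-\sum_jp_j\log p_j$, and $\Hb(\alpha):=H((\alpha,1-\alpha))$.

\paragraph{Softmax}
The input is a rational matrix $A\in\R^{n\times d}$ with $d\ge1$, and a rational vector $b\ge0$ with $\|b\|_1\le1$. Let $\wh A:=[A,\one]$ and let $V$ be its column space. We assume that $\wh A$ has full column rank
\begin{align*}
r:=d+1 .
\end{align*}
The \emph{mass} of $z\in\R^n$ is $\mu(z):=\sum_je^{z_j}$, and $f(x):=e^{Ax}/\mu(Ax)$. If $z=\wh A(x,c)$, then $f(x)=e^z/\mu(z)$, and we call $x$ the \emph{parameter} of $z$. Thus the vectors $\log f(x)$ are exactly the vectors in $V$ of mass $1$. We also write
\begin{align*}
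\rho:=\frac{\log r}{\log n},\qquad \Delta:=\log\frac nr=(1-\rho)\log n .
\end{align*}

\paragraph{Running Time}
We count bit operations, and $\size$ denotes the bit length of the input. For the algorithms, we assume without loss of generality that $1/\epsilon$ is an integer.

\section{Mathematical Formulation of Reality and Creativity}\label{sec:formulation}

Section~\ref{sec:reality} defines the reality losses, and Section~\ref{sec:creativity} defines the entropy and its capped version. Section~\ref{sec:baselines} explains why neither a large ridge term nor temperature scaling solves the problem.

\subsection{Reality}\label{sec:reality}

\begin{definition}
The reality loss $\Lre$ is one of
\begin{align*}
L_{\exp}(x):=\tfrac12\|f(x)-b\|_2^2,\qquad \Lce(x):=-\langle b,\log f(x)\rangle .
\end{align*}
\end{definition}
Note that $0\le L_{\exp}\le1$, because $\langle f(x),b\rangle\ge0$.

\subsection{Creativity}\label{sec:creativity}

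Following \cite{ssz23}, creativity is $\Lent(x):=H(f(x))$. We define the capped entropy also for vectors whose entries sum to less than $1$, since our relaxation produces such vectors.

\begin{definition}[Capped entropy]\label{def:cap}
Let $k\in[1,n]$ be real. For $q\in\R^n_{\ge0}$ and $\sigma>0$, let
\begin{align*}
g_k(q,\sigma)&:=k\sigma+\sum_j(q_j-\sigma)_+,\\
\Psi_k(q,\sigma)&:=k\sigma-1-\log\sigma-\sum_j\phi_\sigma(q_j),
\end{align*}
where $\phi_\sigma(a):=a\log(a/\sigma)-a+\sigma$ for $a>\sigma$, and $\phi_\sigma(a):=0$ otherwise. On the set $Q:=\{q\in\R^n_{>0}:\|q\|_1\le1\}$, define
\begin{align*}
\tau_k(q):=\max\{\sigma>0:g_k(q,\sigma)\le1\},\qquad H_k(q):=\Psi_k(q,\tau_k(q)).
\end{align*}
\end{definition}

For a probability vector $p$, these formulas become simple (Lemma~\ref{lem:cap}). With $\tau=\tau_k(p)$, we have
\begin{align*}
\sum_j\min\{p_j/\tau,1\}=k,\qquad H_k(p)=\sum_jp_j\log\frac1{\max\{p_j,\tau\}} .
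\end{align*}
So $H_k$ gives no extra credit for making a token rarer than $\tau$, and $\tau$ is the level at which $k$ tokens effectively count.

\begin{definition}[The trade-off problem]\label{def:problem}
A rational budget $u$ is \emph{feasible} if $\Lre(x)\le u$ for some $x\in\R^d$. For such $u$, let
\begin{align*}
\OPT(u):=\sup_{x:\,\Lre(x)\le u}\Lent(x),\qquad \OPT_k(u):=\sup_{x:\,\Lre(x)\le u}H_k(f(x)).
\end{align*}
\end{definition}

\subsection{Two Baselines}\label{sec:baselines}

The theorem of \cite{ssz23} assumes ridge weights at least as large as the following.

\begin{fact}\label{fac:ridge}
Let $W$ be diagonal with $W_{j,j}^2\ge100$ for all $j$. Every minimizer of $L_\gamma(x)+\frac12\|WAx\|_2^2$ satisfies $\frac3{4n}\le f(x)_j\le\frac4{3n}$ for all $j$.
\end{fact}
\begin{proof}
The objective is at least $50\|Ax\|_2^2-\gamma\log n$, and its value at $0$ is at most $1-\gamma\log n$. So a minimizer has $\|Ax\|_\infty\le1/\sqrt{50}$. It remains to note that $e^{2/\sqrt{50}}<4/3$.
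\end{proof}

\begin{fact}\label{fac:temp}
Let $n=d+1$, and let $b$ be the probability vector proportional to $(9,1,2^{-n},\dots,2^{-n})$. Let $\Lre=\Lce$, whose minimizer has $f(x)=b$. As $n\to\infty$, every tempered distribution $p\propto b^s$, $s\ge0$, with cross-entropy at most $1/2$ has entropy at most $\log2+o(1)$. However, $\OPT(1/2)\ge0.1\log n$.
\end{fact}
\begin{proof}
If $s\le n^{-1/2}$, then $p_1,p_2\le\frac12+o(1)$, so the cross-entropy is at least $\log2-o(1)>1/2$. Otherwise $p_j\le2^{-\sqrt n}$ for $j\ge3$, so $H(p)\le\log2+o(1)$. The distribution $0.9b+0.1\cdot\one/n$ belongs to the family because $V=\R^n$. Its cross-entropy is at most $H(b)+\log(10/9)<1/2$, and its entropy is at least $0.1\log n$ by concavity.
\end{proof}

\section{Technique Overview}\label{sec:overview}

{\bf Relaxing the Normalization}
We work with $z=\log f(x)$. In these coordinates the cross-entropy is linear, and the model class is $\{z\in V:\mu(z)=1\}$. Replacing the equality by $\mu(z)\le1$ gives a convex set. Two difficulties remain. The entropy is not concave in $z$, and a solution of the relaxation may have mass below $1$. Renormalizing such a solution does not work, since it inflates the likely tokens and can destroy the entropy.

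\medskip\noindent{\bf Capping the Entropy}
The function $H_k(q)$ values a vector $q$ as if its missing mass had been used to raise unlikely tokens to the level $\tau_k(q)$, until $k$ tokens are at or above that level. It is concave and \emph{nonincreasing} in $q$. Hence $H_k(e^z)$ is concave in $z$, which removes the first difficulty. The cap costs at most a factor $\log k/\log n$, because $H_k(p)$ is a concave function of $\log k$.

\medskip\noindent{\bf Refilling the Missing Mass}
Freeze the coordinates of $z$ above $\log\tau_k(e^z)$, and let the others move freely below that level. This defines a polyhedron in the $r$-dimensional space $V$. At any vertex, at least $r$ tokens are frozen or sit exactly at the level. If $k\le r$, these tokens alone have mass at least $1$. So on the way from $z$ to a vertex we meet a true softmax model, with the same capped entropy. Choosing the vertex by linear programming ensures that the cross-entropy does not increase.

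\medskip\noindent{\bf Handling the Squared Loss}
Refilling changes each probability by at most $1/k$, so it changes $L_{\exp}$ by $O(1/k)$. The term $(e^{z_j}-b_j)^2$ fails to be convex only where $e^{z_j}<b_j$. There we replace $e^{z_j}$ by a tangent line. Since $\|b\|_1\le1$, only $2^{O(1/\epsilon)}$ choices of tangent lines are needed.

\medskip\noindent{\bf Hardness}
A vertex always has $r$ tight constraints, but it is hard to find a point with many more. We turn systems of linear equations into tokens, so that a token has non-negligible probability only if its equations hold. A budget on the reality loss keeps one special token likely. This prevents the model from raising its temperature to revive the other tokens. The entropy then reveals how many equations can be satisfied together.

\section{Properties of the Capped Entropy}\label{sec:properties}

Section~\ref{sec:compare} compares $H_k$ with $H$. Section~\ref{sec:hidden} states the hidden convexity.

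\subsection{Comparison with the Entropy}\label{sec:compare}

\begin{lemma}[Informal version of Lemma~\ref{lem:cap}]
The function $z\mapsto H_k(e^z)$ is concave on $\{z:\mu(z)\le1\}$. Every positive probability vector $p$ satisfies
\begin{align*}
\frac{\log k}{\log n}\cdot H(p)\le H_k(p)\le H(p).
\end{align*}
\end{lemma}

\subsection{Hidden Convexity}\label{sec:hidden}

\begin{theorem}\label{thm:convex}
Let $1\le k\le d+1$, and define
\begin{align*}
\mathcal K&:=\{(u,h):\Lce(x)\le u\text{ and }H_k(f(x))\ge h\text{ for some }x\in\R^d\},\\
L_{\gamma,k}(x)&:=(1-\gamma)\Lce(x)-\gamma H_k(f(x)).
\end{align*}
\begin{itemize}
\item Part 1. The set $\mathcal K$ is convex. It consists of the pairs $(u,h)$ for which the following convex constraints have a solution:
\begin{align*}
z\in V,\qquad\mu(z)\le1,\qquad-\langle b,z\rangle\le u,\qquad H_k(e^z)\ge h.
\end{align*}
\item Part 2. If $x$ is Pareto-optimal for low $\Lce$ and high $H_k$, then $x$ minimizes $L_{\gamma,k}$ for some $\gamma\in[0,1]$.
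\item Part 3. If $k\le d$, then for every $\gamma\in[0,1]$, every local minimum of $L_{\gamma,k}$ is global.
\end{itemize}
\end{theorem}

\section{The Algorithm and Matching Lower Bounds}\label{sec:results}

\begin{theorem}[Formal version of Theorem~\ref{thm:alg_informal}]\label{thm:alg}
Let $u$ be feasible and let $\epsilon\in(0,1)$. In each case below, a deterministic algorithm outputs $x$ with $\Lre(x)\le u+\epsilon$.
\begin{itemize}
\item Part 1. If $\Lre=\Lce$ and $k\in[r]$, then $H_k(f(x))\ge\OPT_k(u)-\epsilon$. The running time is $\poly(\size,\log(1/\epsilon))$.
\item Part 2. If $\Lre=L_{\exp}$ and $r\ge6/\epsilon$, then $H_r(f(x))\ge\OPT_r(u)-\epsilon$. The running time is $2^{3/\epsilon}\poly(\size)$.
\item Part 3. If $\Lre=L_{\exp}$ and $r<6/\epsilon$, then $\Lent(x)\ge\OPT(u)-\epsilon$. The running time is $(n/\epsilon)^{O(r)}\poly(\size)$.
\end{itemize}
In all three cases, taking $k=r$ in Part 1, we have
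\begin{align*}
\Lent(x)\ge\rho\cdot\OPT(u)-\epsilon\ge\OPT(u)-\Delta-\epsilon .
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:weighted}
Given $A$, $b$ and $\epsilon$, one can compute a list of $O(1/\epsilon)$ models such that, for every $\gamma\in[0,1]$, some model $x$ on the list satisfies $L_\gamma(x)\le\inf L_\gamma+\gamma\Delta+\epsilon$. The running time is polynomial for fixed $\epsilon$, and is $2^{O(1/\epsilon)}\poly(\size)$ if $r\ge12/\epsilon$.
\end{corollary}

A \emph{width rule} is a function $r(n)=\lceil n^\theta\rceil$ with a rational $\theta\in(0,1)$, or $r(n)=\lceil n/C\rceil$ with a rational $C>1$.

\begin{theorem}\label{thm:hard}
Fix a width rule and a rational $\epsilon\in(0,1)$, and let $c:=\epsilon^2/256$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm performs either of the following tasks on all instances with $d+1=r(n)$.
\begin{itemize}
\item Part 1. For $b=e_1$ and a feasible $u$, output $x$ with
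\begin{align*}
\Lre(x)\le u+c(1-\rho)\qquad\text{and}\qquad\Lent(x)\ge\OPT(u)-(1-\epsilon)\Delta .
\end{align*}
This holds separately for $\Lce$ and for $L_{\exp}$.
\item Part 2. For $b=\frac\epsilon4e_1$ and $\gamma=c/\lceil\log n\rceil$, output $x$ with $L_\gamma(x)\le\inf L_\gamma+(1-\epsilon)\gamma\Delta$.
\end{itemize}
\end{theorem}

Since $\OPT(u)\le\log n$, Part 1 also excludes the ratio $\rho+\epsilon(1-\rho)$. Under either width rule, both $c(1-\rho)$ and $\gamma\Delta$ are $\Omega(1/\log n)$. Theorem~\ref{thm:alg} and Corollary~\ref{cor:weighted} reach such accuracy in polynomial time. So the upper and lower bounds match, including the leading constant.

The range $k\le d+1$ in Part 1 of Theorem~\ref{thm:alg} cannot be extended by even one token.

\begin{theorem}\label{thm:threshold}
Let $\Lre=\Lce$, $b=e_1$ and $u=1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm, given any $A$ with $n\ge d+2$ for which $u$ is feasible, outputs $x$ with
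\begin{align*}
\Lce(x)\le u+d^{-2}\qquad\text{and}\qquad\Lent(x)\ge\OPT_{d+2}(u)-d^{-2}.
\end{align*}
The same holds with $H_{d+2}(f(x))$ in place of $\Lent(x)$, since it is no larger.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

In the model of \cite{ssz23}, the balance between creativity and reality can be learned during training, up to a limit set by the number of parameters. With $d$ parameters, efficient training collects the entropy that fits on $d+1$ tokens. In the two width regimes we consider, guaranteeing a better ratio or a smaller additive loss is NP-hard.

The lower bounds are worst-case and place no bound on the size of the logits, so natural feature matrices may allow more. We also have not treated parameters shared among many prompts, or the entropy of whole sequences. It would be interesting to test $H_k$ with $k\le d$ as a training bonus, since its landscape is benign for one prompt.

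\appendix
\section*{Appendix}

{\bf Roadmap.}
Section~\ref{app:tools} collects the tools we use. Section~\ref{app:cap} establishes the properties of $H_k$. Section~\ref{app:refill} proves the hidden convexity. Section~\ref{app:solve} solves and rounds the convex program in finite precision. Section~\ref{app:hard} proves the lower bounds. Section~\ref{app:main} assembles the algorithm.

\section{Preliminary}\label{app:tools}

\begin{fact}[{\cite[Theorem 4.3.13 and Chapter 6]{gls88}}]\label{fac:gls}
Let $F:\R^r\to\R$ be convex, and given by an oracle that evaluates it at rational points to any requested accuracy. For rational $B\ge1$ and $\delta\in(0,1)$, one can find a rational $w$ with
\begin{align*}
F(w)\le\min_{\|w'\|_2\le B}F(w')+\delta
\end{align*}
in oracle time polynomial in $r$ and the bit lengths of $B$ and $\delta$. Moreover, if a rational linear program has an optimal vertex, one can be found in polynomial time.
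\end{fact}

\begin{fact}\label{fac:pcp}
For every fixed $\lambda\in(0,1/2)$, the following problems are NP-hard.
\begin{itemize}
\item Part 1 \cite{gr09}. Given $N$ linear equations with integer coefficients and three variables each, distinguish the case where some assignment satisfies at least $(1-\lambda)N$ of them from the case where no real assignment satisfies more than $\lambda N$.
\item Part 2 \cite{h99,z07}. Given a graph on $N$ vertices, distinguish the case where its independence number is at least $N^{1-\lambda}$ from the case where it is at most $N^\lambda$.
\end{itemize}
\end{fact}

\begin{fact}\label{fac:basic}
Let $p,p'\in\R^n$ be probability vectors, and write $\alpha=p_1<1$.
\begin{itemize}
\item Part 1 \cite[Theorem 17.3.3]{ct06}. If $\nu=\|p-p'\|_1\le1/2$, then $|H(p)-H(p')|\le\nu\log(n/\nu)\le\sqrt{n\nu}$.
\item Part 2. If $p_j\le(1-\alpha)/J$ for all $j>1$, then $H(p)\ge\Hb(\alpha)+(1-\alpha)\log J$.
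\item Part 3. Let $J\ge3$ and $M\ge1$. Suppose that the indices $j>1$ split into a set of size at most $J$, and a set of size at most $M$ on which $p_j\le e^{-M}$. Then
\begin{align*}
H(p)\le\Hb(\alpha)+(1-\alpha)\log J+M^2e^{-M}.
\end{align*}
\item Part 4. For $v,v'\in\R^n$,
\begin{align*}
\big|\tfrac12\|v-b\|_2^2-\tfrac12\|v'-b\|_2^2\big|\le\tfrac12\|v-v'\|_\infty(\|v\|_1+\|v'\|_1+2).
\end{align*}
\end{itemize}
\end{fact}
\begin{proof}
Part 2 follows by bounding each $\log(1/p_j)$ from below. For Part 3, the first set has some total probability $m\le1-\alpha$. It contributes at most $m\log(J/m)$, which increases in $m$ on $(0,1]$. Each index of the second set contributes at most $Me^{-M}$. For Part 4, the difference equals $\frac12\langle v-v',v+v'-2b\rangle$.
\end{proof}

\section{Capped Entropy}\label{app:cap}

\begin{lemma}\label{lem:cap}
Suppose that
\begin{itemize}
\item $k\in[1,n]$ is real and $q\in Q$;
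\item $p$ and $p'$ are positive probability vectors.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item Part 1. The level $\tau=\tau_k(q)$ exists and lies in $(0,1/k]$. The function $g_k(q,\cdot)$ is at most $1$ on $(0,\tau]$, equals $1$ at $\tau$, and exceeds $1$ beyond $\tau$.
\item Part 2. We have $\partial_\sigma\Psi_k(q,\sigma)=(g_k(q,\sigma)-1)/\sigma$, and $H_k(q)=\min_{\sigma>0}\Psi_k(q,\sigma)$.
\item Part 3. The function $H_k$ is concave and entrywise nonincreasing on $Q$. The function $H_k(e^z)$ is concave on $\{z:\mu(z)\le1\}$.
\item Part 4. For every $\sigma>0$,
\begin{align}\label{eq:identity}
\sum_jp_j\log\frac1{\max\{p_j,\sigma\}}=\Psi_k(p,\sigma)-(g_k(p,\sigma)-1).
\end{align}
At $\sigma=\tau_k(p)$, both sides equal $H_k(p)$, and $\sum_j\min\{p_j,\sigma\}=k\sigma$. In particular, $0\le H_k(p)\le H(p)$.
\item Part 5. We have $H_k(p)\ge\frac{\log k}{\log n}H(p)$.
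\item Part 6. If $\|\log p-\log p'\|_\infty<\xi$, then $H_k(p')\ge H_k(p)-\xi\log n$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
The function $g_k(q,\cdot)$ is convex and is at least $k\sigma$. For $\sigma\le\min_jq_j$, it equals $\|q\|_1+(k-n)\sigma\le1$. So the set where it is at most $1$ is an interval $(0,\tau]$ with $\tau\le1/k$.

{\bf Proof of Part 2.}
We have $\partial_\sigma\phi_\sigma(a)=-(a-\sigma)_+/\sigma$, which gives the formula for the derivative. By Part 1, $\Psi_k(q,\cdot)$ is nonincreasing up to $\tau$ and increasing afterwards.

{\bf Proof of Part 3.}
The derivative $\phi_\sigma'(a)=(\log(a/\sigma))_+$ is nonnegative and nondecreasing. So each $\Psi_k(\cdot,\sigma)$ is concave and nonincreasing, and the same is true of their minimum. For $t\in[0,1]$, we get
\begin{align*}
H_k(e^{(1-t)z+tz'})\ge H_k((1-t)e^z+te^{z'})\ge(1-t)H_k(e^z)+tH_k(e^{z'}),
\end{align*}
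where the first step uses monotonicity and the convexity of $\exp$, and the second step uses concavity.

{\bf Proof of Part 4.}
We have $\phi_\sigma(a)+(a-\sigma)_+=a(\log(a/\sigma))_+$. So the right side of \eqref{eq:identity} is $-\log\sigma-\sum_jp_j(\log(p_j/\sigma))_+$. This equals the left side because $\sum_jp_j=1$. The other claims follow from $g_k(p,\tau_k(p))=1$ and
\begin{align}\label{eq:g_prob}
g_k(p,\sigma)=1+k\sigma-\sum_j\min\{p_j,\sigma\}.
\end{align}

{\bf Proof of Part 5.}
Write $\tau_k=\tau_k(p)$. By \eqref{eq:g_prob}, $\tau_1=1$ and $\tau_n=\min_jp_j$. Hence $H_1(p)=0$ and $H_n(p)=H(p)$. Since $g_k$ increases with $k$, the level $\tau_k$ is nonincreasing in $k$. Therefore $k\tau_k=\sum_j\min\{p_j,\tau_k\}$ is also nonincreasing.

The function $\Psi_k(p,\sigma)$ is affine in $k$ with slope $\sigma$. So for $k<k'$, Part 2 gives
\begin{align*}
(k'-k)\tau_{k'}\le H_{k'}(p)-H_k(p)\le(k'-k)\tau_k .
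\end{align*}
Summing over finer and finer partitions of $[1,k]$ yields
\begin{align*}
H_k(p)=\int_1^k\tau_s\,\mathrm ds=\int_0^{\log k}e^v\tau_{e^v}\,\mathrm dv .
\end{align*}
The last integrand is nonincreasing. Its average over $[0,\log k]$ is thus at least its average over $[0,\log n]$, which proves the claim.

{\bf Proof of Part 6.}
We can write $p'=e^{-\xi}p+(1-e^{-\xi})p''$ for a positive probability vector $p''$. Parts 3 and 4 give $H_k(p')\ge e^{-\xi}H_k(p)\ge H_k(p)-\xi\log n$.
\end{proof}

\section{Hidden Convexity}\label{app:refill}

Section~\ref{app:refill_lemma} turns a solution of the relaxation into a softmax model. Section~\ref{app:convex_proof} deduces Theorem~\ref{thm:convex}.

\subsection{Refilling the Missing Mass}\label{app:refill_lemma}

For $z\in V$ and $a\in\R$, define the polyhedron
\begin{align*}
P(z,a):=\{y\in V:\ y_j=z_j\text{ if }z_j>a,\ \text{ and }\ y_j\le a\text{ if }z_j\le a\}.
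\end{align*}

\begin{lemma}\label{lem:vertex}
The function $\langle b,\cdot\rangle$ attains its maximum over $P(z,a)$ at a vertex $\ov z$. This vertex satisfies $\langle b,\ov z\rangle\ge\langle b,z\rangle$, and $\ov z_j=\max\{z_j,a\}$ for $r$ indices $j$ whose rows in $\wh A$ are linearly independent.
\end{lemma}
\begin{proof}
The polyhedron contains $z$, and every coordinate is bounded above on it. So it contains no line, and $\langle b,\cdot\rangle$ is bounded above on it because $b\ge0$. An optimal vertex therefore exists. At a vertex, $\dim V=r$ linearly independent constraints are tight.
\end{proof}

\begin{lemma}[Refilling]\label{lem:refill}
Suppose that
\begin{itemize}
\item $1\le k\le r$, $z\in V$, and $q:=e^z\in Q$;
\item $\sigma=e^a\ge\tau_k(q)$, and $\ov z$ is a vertex given by Lemma~\ref{lem:vertex}.
\end{itemize}
Then $\mu(\ov z)\ge1$, so the segment from $z$ to $\ov z$ contains a point $z'$ of mass $1$. For any such point, $p:=e^{z'}$ satisfies
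\begin{itemize}
\item Part 1. $\|p-q\|_\infty\le\sigma$ and $\langle b,z'\rangle\ge\langle b,z\rangle$.
\item Part 2. $H_k(p)\ge H_k(q)-(g_k(q,\sigma)-1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Every $y\in P(z,a)$ satisfies $\max\{e^{y_j},\sigma\}=\max\{q_j,\sigma\}$ for all $j$. Hence
\begin{align*}
\mu(\ov z)=\sum_j(q_j-\sigma)_++\sum_j\min\{e^{\ov z_j},\sigma\}\ge\sum_j(q_j-\sigma)_++r\sigma\ge g_k(q,\sigma)\ge1,
\end{align*}
where the second step uses Lemma~\ref{lem:vertex}, the third step uses $k\le r$, and the last step uses $\sigma\ge\tau_k(q)$. The point $z'$ exists by continuity, and it lies in $P(z,a)$.

{\bf Proof of Part 1.}
The vectors $p$ and $q$ differ only where both are at most $\sigma$. The second claim follows from Lemma~\ref{lem:vertex} by linearity.

{\bf Proof of Part 2.}
At all levels $s\ge\sigma$, the functions $g_k(\cdot,s)$ and $\Psi_k(\cdot,s)$ take the same values at $p$ and $q$. In particular $g_k(p,s)>1$ for $s>\sigma$, so $\tau_k(p)\le\sigma$. Therefore
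\begin{align*}
H_k(p)\ge\sum_jp_j\log\frac1{\max\{p_j,\sigma\}}=\Psi_k(q,\sigma)-(g_k(q,\sigma)-1)\ge H_k(q)-(g_k(q,\sigma)-1),
\end{align*}
where the first two steps use Part 4 of Lemma~\ref{lem:cap}, and the last step uses Part 2 of that lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex_proof}

\begin{proof}
{\bf Proof of Part 1.}
If $x$ witnesses $(u,h)\in\mathcal K$, then $z=\log f(x)$ satisfies the constraints. Conversely, let $z$ satisfy them, and apply Lemma~\ref{lem:refill} with $\sigma=\tau_k(e^z)$. Since $g_k(e^z,\sigma)=1$, the parameter of $z'$ witnesses $(u,h)\in\mathcal K$. By Part 3 of Lemma~\ref{lem:cap}, the constraints define a convex set of triples $(z,u,h)$. Its projection $\mathcal K$ is convex.

{\bf Proof of Part 2.}
The point $(\Lce(x),H_k(f(x)))$ lies on the boundary of $\mathcal K$. So it minimizes a nonzero function $c_1u-c_2h$ over $\mathcal K$. The set $\mathcal K$ is closed under increasing $u$ and decreasing $h$, so $c_1,c_2\ge0$. Take $\gamma=c_2/(c_1+c_2)$.

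{\bf Proof of Part 3.}
The function $\Phi(z):=-(1-\gamma)\langle b,z\rangle-\gamma H_k(e^z)$ is convex on $\{z\in V:\mu(z)\le1\}$, and $\Phi(\log f(x))=L_{\gamma,k}(x)$. Let $p=f(x)$ and $z=\log p$. Suppose that $z^*\in V$ has mass $1$ and $\Phi(z^*)<\Phi(z)$. We construct better models arbitrarily close to $x$.

Let $\tau=\tau_k(p)$ and $S=\{j:p_j\ge\tau\}$. We have $\sum_j\min\{p_j/\tau,1\}=k<n$. So $S\ne[n]$, and hence $|S|<k\le d$. The conditions $v_j=0$ for $j\in S$ and $\langle p,v\rangle=0$ are at most $d$ linear equations. They have a nonzero solution $v\in V$, and we choose its sign so that $\langle b,v\rangle\ge0$.

Fix $\sigma$ with $\max_{j\notin S}p_j<\sigma<\tau$. On $[\sigma,\tau]$ the function $g_k(p,\cdot)$ has slope $k-|S|>0$, so $g_k(p,\sigma)<1$. Take any $s>0$ so small that $z_j+s|v_j|<\log\sigma$ for all $j\notin S$. By strict convexity of $\exp$,
\begin{align*}
\mu(z+sv)>1+s\langle p,v\rangle=1 .
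\end{align*}
Let $y=(1-t)z+tz^*$ with $t>0$ small. By convexity, $\mu(y)\le1$ and $\Phi(y)<\Phi(z)$. By continuity,
\begin{align*}
\mu(y+sv)>1,\qquad g_k(e^y,\sigma)<1,\qquad y_j+s|v_j|<\log\sigma\quad\text{for all }j\notin S.
\end{align*}
Choose $s'\in[0,s]$ such that $y'=y+s'v$ has mass $1$. The vectors $e^y$ and $e^{y'}$ differ only where both are below $\sigma$, and $g_k(e^y,\sigma)<1$. So they have the same level $\tau_k>\sigma$ and the same value of $H_k$. Thus $\Phi(y')\le\Phi(y)<\Phi(z)$.

As $s$ and $t$ tend to $0$, the point $y'$ tends to $z$, and its parameter tends to $x$. So $x$ is not a local minimum.
\end{proof}

\section{Solving and Rounding the Convex Program}\label{app:solve}

This section builds a procedure that tests a target pair $(u,h)$. Fix $k\in[r]$, and set
\begin{align*}
\delta:=\frac{\epsilon}{100n},\qquad\eta:=\frac\delta n,\qquad\kappa:=\frac\epsilon3 .
\end{align*}
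When $\Lre=L_{\exp}$, Sections~\ref{app:program}--\ref{app:round} assume that $k\ge6/\epsilon$. Section~\ref{app:small} handles small dimension.

\subsection{The Convex Program}\label{app:program}

Let $\chi(s):=e^s$ for $s\le1$ and $\chi(s):=e\cdot s$ for $s>1$. This function is convex, increasing and Lipschitz.

\paragraph{Reality surrogates.}
For $\Lce$, there is one surrogate, $\mathcal R(z):=-\langle b,z\rangle$. For $L_{\exp}$, there is one surrogate for each $\ell\in\kappa\mathbb Z^n$ with $0\le\ell\le b$:
\begin{align*}
\mathcal R(z):=\frac12\sum_j(\chi(z_j)-b_j)_+^2+\frac12\sum_j(b_j-T_j(z_j))_+^2-\kappa .
\end{align*}
Here $T_j(s):=\ell_j(1+s-\log\ell_j)$ if $\ell_j>0$, and $T_j:=0$ otherwise. The number of choices of $\ell$ is $\prod_j(\lfloor b_j/\kappa\rfloor+1)\le2^{1/\kappa}$. Every surrogate is convex. Since $T_j(s)\le e^s$, each surrogate for $L_{\exp}$ satisfies
\begin{align}\label{eq:majorant}
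\tfrac12\|e^z-b\|_2^2\le\mathcal R(z)+\kappa\qquad\text{whenever }\max_jz_j\le1 .
\end{align}

\paragraph{Creativity surrogate.}
For $q\in\R^n_{\ge0}$, let $\wh H(q):=\min_{\sigma\in[\eta,1]}\Psi_k(q,\sigma)$. This function is concave and nonincreasing, and it depends only on the numbers $\max\{q_j,\eta\}$. For $q\in Q$, we have $\partial_\sigma\Psi_k(q,\sigma)\le k$. So Part 2 of Lemma~\ref{lem:cap} gives
\begin{align}\label{eq:Hhat}
H_k(q)\le\wh H(q)\le H_k(q)+k\eta\le H_k(q)+\delta\qquad\text{for }q\in Q.
\end{align}

\paragraph{The objective.}
For $w\in\R^r$ and $z=\wh Aw$, define
\begin{align*}
F(w):=\max\Big\{\sum_j\chi(z_j)-1,\ \ \mathcal R(z)-u,\ \ h-\wh H(\chi(z))\Big\}.
\end{align*}
The function $F$ is convex on $\R^r$, and it can be evaluated to any accuracy in polynomial time. Only $\wh H$ needs comment. The formula for $\partial_\sigma\Psi_k$ holds for every $q\ge0$. So the minimum over $\sigma$ is attained at $\eta$ or at the largest root of the piecewise linear equation $g_k(q,\sigma)=1$. Also $|\partial_{q_j}\Psi_k|\le(\log(q_j/\eta))_+$ for $\sigma\ge\eta$, so a rational approximation of $\chi(z)$ suffices.

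\subsection{A Bounded Solution Exists}

\begin{lemma}\label{lem:bounded}
There is an efficiently computable $B\le2^{\poly(\size)}\log(1/\eta)$ with the following property. If some $x^*$ has $\Lre(x^*)\le u$ and $H_k(f(x^*))\ge h$, then for some surrogate there is $w$ with $\|w\|_2\le B$ and $F(w)\le\delta$.
\end{lemma}
\begin{proof}
Let $p^*=f(x^*)$. Apply Lemma~\ref{lem:vertex} to $P(\log p^*,\log\eta)$, and write the vertex as $\ov z=\wh Aw$. On $r$ linearly independent rows, $\ov z_j\in[\log\eta,0]$. Cramer's rule then bounds $\|w\|_2$ by a number $B$ of the stated size that depends only on $A$ and $\eta$.

The vectors $e^{\ov z}$ and $p^*$ differ only where both are at most $\eta$. Hence $\mu(\ov z)\le1+\delta$, and $\wh H(e^{\ov z})=\wh H(p^*)\ge h$. For $\Lce$, Lemma~\ref{lem:vertex} gives $\mathcal R(\ov z)\le u$.

For $L_{\exp}$, let $m_j=\min\{p_j^*,b_j\}$ and $\ell_j=\kappa\lfloor m_j/\kappa\rfloor$. If $\ell_j>0$, then $p_j^*\ge\ell_j>\eta$. In that case $\ov z_j=\log p_j^*\ge\log\ell_j$, so $T_j(\ov z_j)\ge\ell_j$. The last inequality also holds if $\ell_j=0$. Therefore
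\begin{align*}
(b_j-T_j(\ov z_j))_+^2&\le(b_j-\ell_j)^2\le(b_j-p_j^*)_+^2+2\kappa b_j,\\
(e^{\ov z_j}-b_j)_+^2&\le(p_j^*-b_j)_+^2+\eta^2 .
\end{align*}
Summing over $j$ gives $\mathcal R(\ov z)\le L_{\exp}(x^*)+n\eta^2/2\le u+\delta$.
\end{proof}

\subsection{Rounding}\label{app:round}

\begin{lemma}\label{lem:round}
Given a rational $w$ with $F(w)\le3\delta$, one can compute $x$ with
\begin{align*}
\Lre(x)\le u+\epsilon\qquad\text{and}\qquad H_k(f(x))\ge h-\epsilon/2
\end{align*}
in time polynomial in $\size$, $\log(1/\epsilon)$ and the bit length of $w$.
\end{lemma}
\begin{proof}
{\bf Step 1: create slack.}
Let $z^\circ=\wh Aw$. Since $\sum_j\chi(z_j^\circ)\le1+3\delta<e$, we have $\max_jz_j^\circ<1$ and $\chi(z^\circ)=e^{z^\circ}$. Put $z=z^\circ-5\delta\one$ and $q=e^z$. Then $\mu(z)\le e^{-2\delta}\le1-\delta$. By \eqref{eq:Hhat} and the monotonicity of $\wh H$, we have $H_k(q)\ge h-4\delta$.

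{\bf Step 2: choose the level.}
On the interval $[-\lceil\log(1/\eta)\rceil,1]$, the function $a\mapsto g_k(q,e^a)$ is $(en)$-Lipschitz. It is at most $k\eta+\mu(z)\le1$ at the left end, and at least $e$ at the right end. Bisection with evaluations accurate to $\delta/8$ therefore finds a rational $a$ such that $\sigma=e^a$ satisfies
\begin{align*}
1<g_k(q,\sigma)\le1+\delta .
\end{align*}
It follows that $\tau_k(q)<\sigma\le1/k+\delta$.

{\bf Step 3: refill.}
Compute an optimal vertex $\ov z$ of the rational polyhedron $P(z,a)$. The function $m(t):=\mu(z+t(\ov z-z))$ is convex, with $m(0)\le1-\delta$ and, by Lemma~\ref{lem:refill}, $m(1)\ge1$. So $m(t^*)=1$ for a unique $t^*\in(0,1]$. By convexity, $m(t)-1$ has the sign of $t-t^*$, and $|m(t)-1|\ge\delta|t-t^*|$.

All coordinates on the segment are at most $1$, so $m$ can be evaluated efficiently. Bisection thus finds a rational $t$ with $|t-t^*|\cdot\|\ov z-z\|_\infty\le\delta$ in polynomial time. We output the parameter $x$ of $z+t(\ov z-z)$. With $p:=\exp(z+t^*(\ov z-z))$, it satisfies $\|\log f(x)-\log p\|_\infty\le2\delta$.

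{\bf Step 4: bound the errors.}
Part 6 of Lemma~\ref{lem:cap} and Part 2 of Lemma~\ref{lem:refill} give
\begin{align*}
H_k(f(x))\ge H_k(p)-3\delta\log n\ge h-5\delta-3\delta\log n\ge h-\epsilon/2 .
\end{align*}
For cross-entropy, Part 1 of Lemma~\ref{lem:refill} gives $\Lce(x)\le-\langle b,z\rangle+2\delta\le u+10\delta$. For the squared loss, it gives
\begin{align*}
\|f(x)-e^{z^\circ}\|_\infty\le\|f(x)-p\|_\infty+\|p-q\|_\infty+\|q-e^{z^\circ}\|_\infty\le3\delta+\sigma+6\delta\le1/k+10\delta .
\end{align*}
By \eqref{eq:majorant} and Part 4 of Fact~\ref{fac:basic}, we conclude that
\begin{align*}
L_{\exp}(x)\le(u+\kappa+3\delta)+(2+1.5\delta)(1/k+10\delta)\le u+\kappa+2/k+25\delta\le u+\epsilon,
\end{align*}
where the last step uses $k\ge6/\epsilon$.
\end{proof}

\subsection{Small Dimension}\label{app:small}

\begin{lemma}\label{lem:net}
In time $(n/\epsilon)^{O(r)}\poly(\size)$, one can compute a list of parameters with the following property. For every $x^*$, some listed $x$ has both $L_{\exp}(x)$ and $\Lent(x)$ within $\epsilon/4$ of their values at $x^*$.
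\end{lemma}
\begin{proof}
Let $\xi=\epsilon^2/(100n)$, $T=\lceil\log(n/\xi)\rceil$ and $\Gamma=\{0,-\xi,-2\xi,\dots,-T\}$. List the parameters of all $z\in V$ that take values in $\Gamma$ on some $r$ linearly independent rows of $\wh A$. There are at most $(n|\Gamma|)^r$ of them.

Each coordinate of $\log f(x^*)$ lies in $(-\infty,-T]$ or in a closed interval between consecutive points of $\Gamma$. The vectors in $V$ that lie in the same intervals form a nonempty polyhedron containing no line. Let $z$ be a vertex of it. Its parameter $x$ is on the list, and
\begin{align*}
\|e^z-f(x^*)\|_1\le(e^\xi-1)+ne^{-T}\le3\xi .
\end{align*}
After normalizing, $\|f(x)-f(x^*)\|_1\le6\xi$. Parts 1 and 4 of Fact~\ref{fac:basic} finish the proof.
\end{proof}

\section{Hardness}\label{app:hard}

Section~\ref{app:gap} constructs instances with a large entropy gap, and Section~\ref{app:hard_proof} deduces Theorem~\ref{thm:hard}. Section~\ref{app:threshold} proves Theorem~\ref{thm:threshold}. Source instances of bounded size can be solved directly, so we assume throughout that they are sufficiently large.

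\subsection{Instances with an Entropy Gap}\label{app:gap}

Write $\psi(\alpha):=\Hb(\alpha)+(1-\alpha)\log r$.

\begin{lemma}\label{lem:gap}
Fix a width rule and constants $\epsilon_0,\alpha_0\in(0,1)$. There is a polynomial-time reduction from an NP-hard promise problem to integer matrices $A$ with $d+1=r(n)$, for which the following statements hold.
\begin{itemize}
\item Part 1. On every instance, $f(x)$ can be made arbitrarily close to $e_1$.
\item Part 2. On a yes-instance, for every $\alpha\in(1/n,1)$ there is $x$ with $f(x)_1=\alpha$, $\sum_{j>1}f(x)_j^2\le1/r$, and
\begin{align*}
\Lent(x)\ge\psi(\alpha)+(1-\alpha)(1-\epsilon_0)\Delta .
\end{align*}
\item Part 3. On a no-instance, every $x$ with $\alpha:=f(x)_1\ge\alpha_0$ satisfies $\Lent(x)\le\psi(\alpha)+\epsilon_0\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf The source problem.}
We start from $N$ \emph{tests}. Each test is a nonempty set of integer equations $\langle a,y\rangle=c$ in an unknown $y\in\R^D$. Let $\val$ be the largest number of tests that a single $y$ satisfies. We use Fact~\ref{fac:pcp} with a small constant $\lambda$, and choose an integer $m$ as follows.
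\begin{itemize}
\item For $r(n)=\lceil n/C\rceil$, each equation in Part 1 of that fact is a test, and $m:=3$.
\item For $r(n)=\lceil n^\theta\rceil$, each vertex $i$ of the graph in Part 2 gives the test ``$y_i=1$, and $y_{i'}=0$ for all neighbors $i'$ of $i$''. Then $\val$ is the independence number. Here $m:=\lceil3/\theta\rceil$.
\end{itemize}
In both cases $D\le3N$, and there are at most $N^2$ equations in total.

We can compute an integer $1/\zeta$ of polynomial bit length such that any set of these equations that is solvable with all residuals at most $\zeta$ is solvable exactly. Indeed, an inconsistent integer system $Gy=\mathbf c$ has an integer vector $\omega$ with $\omega^\top G=0$ and $\omega^\top\mathbf c\ne0$, whose nonzero entries are subdeterminants up to sign. Then $1\le\|\omega\|_1\|Gy-\mathbf c\|_\infty$ for every $y$.

{\bf The construction.}
The parameters are $t\in\R$, $y\in\R^D$, $s\in\R^N$ and $v\in\R^U$. We specify $A$ by listing the logits of the tokens.
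\begin{itemize}
\item Token $1$ has logit $t$.
\item There are $N$ \emph{reference} tokens with logit $0$.
\item Each equation $\langle a,y\rangle=c$ of test $i$ gives two \emph{guard} tokens with logits $K(\pm(\langle a,y\rangle-ct)-s_i)$.
\item Each $(i_1,\dots,i_m)\in[N]^m$ gives a \emph{tuple} token with logit $-K(s_{i_1}+\dots+s_{i_m})$.
\item There are $U$ \emph{free} tokens with logits $v_1,\dots,v_U$.
\end{itemize}
Let $n_0=N^m+O(N^2)$ be the number of tokens that are not free, and set $K:=2(2m+n_0)/\zeta$.

Without free tokens, $[A,\one]$ has some rank $r_0\le4N+2\le r(n_0)$. Each free token adds $1$ to both $n$ and the rank. As $U$ increases by $1$, the integer $r(n_0+U)-r_0-U$ drops by $0$ or $1$, and it tends to $-\infty$. Choose $U$ where it equals $0$. Then the rank is $r=r(n)$ and $U\le r$. It follows that $n=O(n_0)$, and that $n=(1+o(1))N^m$ under the rule $\lceil n^\theta\rceil$. Finally, delete redundant columns, which does not change the family of distributions.

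{\bf Counting tokens.}
Let $J:=\val^m+U$ and $J':=J+N+2N^2$. We claim that for small enough $\lambda$,
\begin{align}\label{eq:counts}
J\ge ne^{-\epsilon_0\Delta}\ \text{ on yes-instances},\qquad J'\le re^{\epsilon_0\Delta/2}\ \text{ on no-instances}.
\end{align}
Under the rule $\lceil n/C\rceil$, we have $\Delta\to\log C$. On yes-instances, $n-J\le3\lambda N^3+O(N^2)\le4\lambda n$. On no-instances, $J'\le r+2\lambda n\le(1+2\lambda C)r$. Both bounds suffice for small $\lambda$.

Under the rule $\lceil n^\theta\rceil$, we have $\Delta=(1-\theta-o(1))\log n$ and $r\ge N^3$. Take $\lambda<\min\{\theta,\epsilon_0(1-\theta)/2\}$. On yes-instances, $J\ge n^{1-\lambda}/2$. On no-instances, $J'\le r+N^{\lambda m}+O(N^2)\le2r$. This proves \eqref{eq:counts}.

{\bf Proof of Parts 1 and 2.}
Let $y^*$ satisfy $\val$ tests, and let $s_i^*$ be the largest absolute residual of $y^*$ in test $i$. For $t\ge0$, take $y=ty^*$, $s=ts^*$ and $v=0$. All tokens other than token $1$ then have logit at most $0$, and at least $J$ of them have logit exactly $0$. As $t$ grows from $0$, the probability of token $1$ moves continuously from $1/n$ and tends to $1$. This proves Part 1.

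When that probability is $\alpha$, every other token has probability at most $(1-\alpha)/J$. On a yes-instance, \eqref{eq:counts} gives $\log J\ge\log r+(1-\epsilon_0)\Delta$, and in particular $J\ge r$. Part 2 now follows from Part 2 of Fact~\ref{fac:basic}.

{\bf Proof of Part 3.}
Let $z$ be the vector of logits. Since $f(x)_1\ge\alpha_0$, we have $\mu(z)\le e^t/\alpha_0$. The reference tokens then force $t\ge\log(\alpha_0N)\ge\max\{1,\log(1/\alpha_0)\}$. Hence every logit is at most $2t$. For the guard tokens of test $i$, this says
\begin{align*}
|\langle a,y\rangle-ct|\le s_i+2t/K,\qquad\text{and so}\qquad s_i\ge-2t/K .
\end{align*}
Call test $i$ \emph{good} if $s_i\le\zeta t/2$. The point $y/t$ satisfies all good tests with residuals at most $\zeta/2+2/K\le\zeta$. By the choice of $\zeta$, at most $\val$ tests are good.

A tuple token that contains a test that is not good has logit at most
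\begin{align*}
-K\zeta t/2+2(m-1)t\le-n_0t\le-n_0 .
\end{align*}
Since $\mu(z)\ge1$, its probability is at most $e^{-n_0}$. Apart from these tokens and token $1$, at most $J'$ tokens remain. Part 3 of Fact~\ref{fac:basic} and \eqref{eq:counts} give
\begin{align*}
\Lent(x)\le\Hb(\alpha)+(1-\alpha)\log J'+n_0^2e^{-n_0}\le\psi(\alpha)+\epsilon_0\Delta . \qquad\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard_proof}

\begin{proof}
Let $\beta:=\epsilon/4$, and apply Lemma~\ref{lem:gap} with $\epsilon_0=\epsilon/4$ and $\alpha_0=\beta/2$. Note that $c=\beta^2/16\le\epsilon/32$. In each part, we show that the output of the assumed algorithm separates yes-instances from no-instances. We write $\alpha=f(x)_1$.

{\bf Proof of Part 1.}
Let $s:=c(1-\rho)=c\Delta/\log n$. Let $u_0:=\log(1/\beta)$ for $\Lce$, and $u_0:=\frac12(1-\beta)^2$ for $L_{\exp}$. Choose a rational $u\in[u_0+s/2,u_0+s]$. It is feasible by Part 1 of Lemma~\ref{lem:gap}.

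On a yes-instance, the model from Part 2 of that lemma with $\alpha=\beta$ has reality loss at most $u_0+1/r\le u$. So the output satisfies
\begin{align*}
\Lent(x)\ge\psi(\beta)+(1-\beta)(1-\epsilon_0)\Delta-(1-\epsilon)\Delta\ge\psi(\beta)+\tfrac\epsilon2\Delta .
\end{align*}

On a no-instance, the output has $\Lre(x)\le u_0+2s$. We have $\Lce(x)=\log(1/\alpha)$ and $L_{\exp}(x)\ge\frac12(1-\alpha)^2$. In both cases it follows that $\alpha\ge\beta-4s\ge\alpha_0$. The derivative $\psi'(\alpha)=\log\frac{1-\alpha}\alpha-\log r$ is negative on $[\alpha_0,1)$, and is at least $-\log n$ on $[\alpha_0,\beta]$. Hence
\begin{align*}
\Lent(x)\le\psi(\beta)+4s\log n+\epsilon_0\Delta\le\psi(\beta)+\tfrac{3\epsilon}8\Delta .
\end{align*}
The two bounds differ by $\Omega(1)$, so evaluating $\Lent(x)$ decides the source problem.

{\bf Proof of Part 2.}
Here $b=\beta e_1$. Define
\begin{align*}
M:=\min_{\alpha\in[\beta/2,\,3\beta/2]}\Big\{\frac{1-\gamma}2(\alpha-\beta)^2-\gamma\psi(\alpha)\Big\}.
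\end{align*}
We have $M\le0$, and $M$ can be approximated efficiently as the minimum of a convex function of one variable.

On a yes-instance, apply Part 2 of Lemma~\ref{lem:gap} to the minimizing $\alpha$. It shows that the output satisfies
\begin{align*}
L_\gamma(x)\le M+\frac1r-\Big(1-\frac{3\beta}2\Big)(1-\epsilon_0)\gamma\Delta+(1-\epsilon)\gamma\Delta\le M+\frac1r-\frac{3\epsilon}8\gamma\Delta .
\end{align*}

On a no-instance, if $\alpha\in[\beta/2,3\beta/2]$, then Part 3 of that lemma gives $L_\gamma(x)\ge M-\frac\epsilon4\gamma\Delta$. For any other $\alpha$,
\begin{align*}
L_\gamma(x)\ge(1-\gamma)\beta^2/8-\gamma\log n\ge\beta^2/16-c=0\ge M .
\end{align*}
The two cases are separated by $\frac\epsilon8\gamma\Delta-\frac1r=\Omega(1/\log n)$, so evaluating $L_\gamma(x)$ decides the source problem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

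\begin{proof}
We reduce from Subset Sum \cite{k72}. Given positive integers $a_1,\dots,a_D$ and $S$, it asks whether $\langle a,y\rangle=S$ for some $y\in\{0,1\}^D$. The parameters are $(t,y)\in\R^{1+D}$, so $d=D+1$. Token $1$ has logit $t$, and one reference token has logit $0$. There are $2D+1$ \emph{constraint} tokens, with logits
\begin{align*}
-Ky_i\quad(i\in[D]),\qquad K(y_i-t)\quad(i\in[D]),\qquad K(\langle a,y\rangle-St).
\end{align*}
Here $n=2d+1$ and $K:=4n(1+\|a\|_1)$. The matrix $[A,\one]$ has full column rank. Taking $y=0$ and $t$ large shows that $u=1$ is feasible. Let $\beta:=1/e$.

{\bf Yes-instances.}
Let $y^*$ be a solution, and take $y=ty^*$ with $t\ge0$. All logits except the first are at most $0$, and at least $D+2=d+1$ of them equal $0$. Choose $t$ so that $p=f(x)$ has $p_1=\beta$, which means $\Lce(x)=1$. Every other token has probability at most $\sigma:=(1-\beta)/(d+1)<\beta$. We have $g_{d+2}(p,\sigma)=1$, and $g_{d+2}(p,\cdot)$ increases beyond $\sigma$. So $\tau_{d+2}(p)=\sigma$, and
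\begin{align*}
\OPT_{d+2}(1)\ge\Hb(\beta)+(1-\beta)\log(d+1).
\end{align*}

{\bf No-instances.}
Let $\Lce(x)\le1+d^{-2}$. Then $\alpha:=f(x)_1\ge\beta-d^{-2}\ge1/3$.

If $t\le1$, the reference token has probability at least $1/9$. Then $\Lent(x)\le\log3+\frac59\log n$, which is less than $(1-\beta)\log d$ for large $d$.

If $t>1$, every logit is at most $t+\log3\le nt$. Call a constraint token \emph{live} if its logit is at least $-nt$. A live token certifies that $y/t$ satisfies the corresponding equation, namely $y_i=0$, $y_i=1$ or $\langle a,y\rangle=S$, up to an error of $n/K$. So the two tokens of one index $i$ are never both live. If $D+1$ tokens were live, rounding $y/t$ would give $y'\in\{0,1\}^D$ with
\begin{align*}
|\langle a,y'\rangle-S|\le(1+\|a\|_1)\,n/K=1/4,
\end{align*}
and $y'$ would be a solution. Hence at most $D$ tokens are live, and the other constraint tokens have probability at most $e^{-n}$. Counting the reference token, Part 3 of Fact~\ref{fac:basic} gives
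\begin{align*}
\Lent(x)&\le\Hb(\alpha)+(1-\alpha)\log d+n^2e^{-n}\\
&\le\Hb(\beta)+(1-\beta)\log d+d^{-2}\log d+n^2e^{-n}.
\end{align*}
The second step holds because $\Hb(\alpha)+(1-\alpha)\log d$ decreases on $[1/3,1)$ and has derivative at least $-\log d$ on $[1/3,\beta]$.

Finally, $(1-\beta)\log(1+1/d)\ge1/(2d)$ for large $d$. So the entropy of the output differs by $\Omega(1/d)$ between the two cases, and evaluating it decides Subset Sum.
\end{proof}

\section{Main Result}\label{app:main}

\begin{algorithm}[!ht]
\caption{Training by relaxing and refilling. The constants $\delta$ and $B$ are those of Section~\ref{app:solve}.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Test}{$u,h$}
\For{each reality surrogate $\mathcal R$} \Comment{Section~\ref{app:program}}
\State Find $w$ with $F(w)\le\min_{\|w'\|_2\le B}F(w')+\delta$ \Comment{Fact~\ref{fac:gls}}
\State Compute an estimate of $F(w)$ with error at most $\delta/2$
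\If{the estimate is at most $5\delta/2$}
\State \Return the model $x$ obtained by rounding $w$ \Comment{Lemma~\ref{lem:round}}
\EndIf
\EndFor
\State \Return fail
\EndProcedure
\Procedure{Train}{$A,b,k,u,\epsilon$}
\State $h_-\gets0$, \ $h_+\gets n$, \ $x\gets\textsc{Test}(u,0)$
\While{$h_+-h_->\epsilon/2$}
\State $h\gets(h_-+h_+)/2$, \ $x'\gets\textsc{Test}(u,h)$
\State {\bf if} $x'=$ fail {\bf then} $h_+\gets h$ {\bf else} $(h_-,x)\gets(h,x')$
\EndWhile
\State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
{\bf Proof of Parts 1 and 2.}
We run Algorithm~\ref{alg:main}, with $k=r$ in Part 2. Suppose that some model has $\Lre\le u$ and $H_k\ge h$. By Lemma~\ref{lem:bounded}, some surrogate yields $F(w)\le2\delta$, so $\textsc{Test}(u,h)$ does not fail. In particular, $\textsc{Test}(u,0)$ does not fail, and $\OPT_k(u)\le h_+$ holds throughout.

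Whenever \textsc{Test} returns a model, we have $F(w)\le3\delta$, so Lemma~\ref{lem:round} applies. The final output therefore satisfies $\Lre(x)\le u+\epsilon$ and
\begin{align*}
H_k(f(x))\ge h_--\epsilon/2\ge h_+-\epsilon\ge\OPT_k(u)-\epsilon .
\end{align*}
There are $O(\log(n/\epsilon))$ calls to \textsc{Test}. Each call uses one surrogate in Part 1, and at most $2^{3/\epsilon}$ in Part 2. Each surrogate costs $\poly(\size,\log(1/\epsilon))$ time.

{\bf Proof of Part 3.}
Estimate both losses to accuracy $\epsilon/8$ on the list from Lemma~\ref{lem:net}. Among the models whose estimated $L_{\exp}$ is at most $u+\epsilon/2$, return the one with the largest estimated entropy. Every $x^*$ within the budget has a listed neighbor among these models. So the output has $L_{\exp}(x)\le u+\epsilon$ and $\Lent(x)\ge\OPT(u)-\epsilon$.

{\bf The final bound.}
By Parts 4 and 5 of Lemma~\ref{lem:cap}, $\Lent(x)\ge H_r(f(x))$ and $\OPT_r(u)\ge\rho\cdot\OPT(u)$. Moreover, $(1-\rho)\OPT(u)\le(1-\rho)\log n=\Delta$.
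\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weighted}]
Run the algorithm for $L_{\exp}$ with accuracy $\epsilon/2$ on each budget $u\in\{0,\epsilon/2,\epsilon,\dots,1\}$, and list the models it returns. On an infeasible budget, it may return nothing. For any $x^*$, the smallest budget $u\ge L_{\exp}(x^*)$ yields a model $x$ with
\begin{align*}
L_{\exp}(x)\le L_{\exp}(x^*)+\epsilon,\qquad\Lent(x)\ge\Lent(x^*)-\Delta-\epsilon .
\end{align*}
Hence $L_\gamma(x)\le L_\gamma(x^*)+\gamma\Delta+\epsilon$ for all $\gamma$. Since the list is finite, we may take the infimum over $x^*$.
\end{proof}

\end{document}
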